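\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\triangleq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Adaptive Alternating Minimization:\\ How Many Iterations per Observation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When observations arrive one at a time, it is common to keep the current estimate and run a few more iterations of an alternating minimization algorithm after each arrival. We determine what this shortcut costs when $k$ iterations are run per observation. Our results rest on the three point and four point properties, and require neither identifiability nor a contraction.

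For i.i.d.\ observations, the expected optimization error obeys a square-root law. In a mixture model of dimension $r$ with arbitrary known components, the total log-likelihood trails its exact maximum by about $\sqrt{r/k}$ at most, whereas the statistical error on the same scale is about $r$. One iteration per observation is therefore enough. Individual sequences behave very differently. We prove that Cover's iteration for the log-optimal portfolio, run once a day, is a universal portfolio. In bounded markets with $d$ assets and $N$ days, however, its worst-case regret with $k$ daily iterations is of order $(d^2N^2/k)^{1/3}$, so that logarithmic regret takes about $N^2/d$ iterations per day. Both laws are shown to be sharp up to logarithmic factors. The upper bounds extend to projection and gradient methods in Hilbert space.
\end{abstract}

\section{Introduction}

\subsection{Background}

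Many estimation problems ask for the minimum of a function of the form $F(Q)=\min_{P\in\cP}D(P,Q)$ over a set $\cQ$. One \emph{iteration} of alternating minimization takes a point $Q$ to a point $Q^+$ by
\begin{equation}\label{eq:iter}
\tP\in\arg\min_{P\in\cP}D(P,Q),\qquad Q^+\in\arg\min_{U\in\cQ}D(\tP,U).
\end{equation}
Clearly $F(Q^+)\le F(Q)$. Examples are the EM algorithm for mixture weights~\cite{dlr}, Cover's algorithm for the log-optimal portfolio~\cite{cov84}, and projections onto convex sets. Their common analysis is due to Csisz\'ar and Tusn\'ady.

\begin{theorem}[\cite{ct}]\label{thm:ct}
Suppose there is a real-valued function $\delta$ such that each iteration \eqref{eq:iter} satisfies, for all $P\in\cP$ and $U\in\cQ$,
\begin{align}
\delta(P,\tP)+D(\tP,Q)&\le D(P,Q) &&\text{(three point property)},\label{eq:three}\\
D(P,Q^+)&\le D(P,U)+\delta(P,\tP) &&\text{(four point property)}.\label{eq:four}
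\end{align}
If $P$ minimizes $D(\cdot,U)$, then
\[
F(Q)-F(U)\le D(P,Q)-D(P,Q^+).
\]
\end{theorem}

The conclusion is the sum of the two hypotheses. It telescopes, giving an error of order $1/k$ after $k$ iterations on a fixed problem. See~\cite{laf,chu} for recent extensions.

Niesen, Shah, and Wornell~\cite{nsw} asked what happens when the problem changes between iterations. They proposed to carry the current point over from each problem to the next and to iterate only once, expecting that solving every problem afresh would waste most of the work. For sets converging in Hausdorff distance, they proved that the lower limit of the cost is optimal, and that the cost converges if the perturbations are summable. Two of their applications are the decomposition of a mixture and the selection of a portfolio from a growing sample. There the perturbations are not summable, and only the statement about the lower limit applies. It remained open how far the adaptive estimate is from the exact one, and hence whether the saving in computation is real.

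Related work does not settle this. Tracking bounds for first-order methods treat the drift of the problem as adversarial, and obtain a contraction from strong convexity or added regularization~\cite{mbd}. Methods with a growing sample~\cite{dlh,mr,msdc} also use strong convexity. In mixture problems the components can be nearly or exactly linearly dependent, so no uniform contraction is available. For individual sequences, exact reoptimization after each day has logarithmic regret in bounded markets~\cite{hak}, but that analysis does not cover an iterate that lags behind the optimum.

\subsection{Our Contribution}

Let $F_n=f_1+\dots+f_n$ be the total cost of the first $n$ observations. Let $Q_n$ be obtained from $Q_{n-1}$ by $k$ iterations on $F_n$. We study the \emph{deficit} and the \emph{regret}
\begin{equation}\label{eq:GR}
G_n\defeq F_n(Q_n)-\min_{\cQ}F_n,\qquad
R_N\defeq\sum_{n=1}^N f_n(Q_{n-1})-\min_{\cQ}F_N .
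\end{equation}

Our first result, Theorem~\ref{thm:iid}, concerns i.i.d.\ observations. It states that
\[
\E G_n\le 8\Lambda/k+6\sqrt{\Lambda\,\cC_n/k}.
\]
Here $\Lambda$ bounds the oscillation of the cost of one observation, and $\cC_n/n$ is the standard bound on the excess risk of the exact minimizer. The optimization error is thus of lower order than the statistical error bound as soon as $\cC_n\gg\Lambda$, even for $k=1$. For mixtures of dimension $r$, the deficit is at most $\sqrt{r/k}$ times logarithmic factors, and this is attained (Theorem~\ref{thm:mix}). To get the guarantee for $k=1$ from the static $1/k$ bound, a restarted algorithm would need about $n/\sqrt r$ iterations at time $n$.

Our second result, Theorem~\ref{thm:adv}, bounds the regret on arbitrary sequences, which need not approach any steady state. It shows that the adaptive portfolio algorithm of~\cite{nsw} is universal in the sense of Cover~\cite{cov91}, with no assumption on the market. For bounded markets we find its worst-case regret, up to one logarithmic factor, to be
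\[
(d^2N^2/k)^{1/3}
\]
in the range where this quantity lies between $d$ and a small multiple of $N$ (Theorem~\ref{thm:port}). Regret of order $d$, up to logarithms, thus takes one iteration per day in an i.i.d.\ market and about $N^2/d$ in the worst case. Algorithms designed for worst-case regret do better~\cite{oll,zak,jog}. Our lower bound shows that a moderate number of extra iterations cannot close this gap.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and two standard lemmas. Section~\ref{sec:general} states and proves the two general bounds. Section~\ref{sec:div} applies them to mixtures and portfolios and proves the matching lower bounds. Section~\ref{sec:hilbert} treats Hilbert spaces, and Section~\ref{sec:concl} lists what remains open.

\section{Notations and Technical Preliminaries}\label{sec:prelim}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\one$ is the all-ones vector. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise. In probabilistic statements, the suprema and the chosen minimizers are assumed measurable.

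\subsection{Some Lemmas}

\begin{lemma}\label{lem:net}
Let $\ell_1,\ell_2,\dots$ be i.i.d.\ random functions on $\cQ$ with mean $L$, such that $|\ell_1(Q)|\le A$ and $\E\ell_1(Q)^2\le AL(Q)$ for all $Q$. Let $\cN\subset\cQ$ be finite, and suppose that each $Q$ has a $Q'\in\cN$ with $|\ell_1(Q)-\ell_1(Q')|\le1/n$ for every realization. Then for $t\le n$,
\[
\E\sup_{Q\in\cQ}\Big(tL(Q)-2\sum_{s\le t}\ell_s(Q)\Big)\le 4A\log|\cN|+3 .
\]
\end{lemma}
\begin{proof}
Put $\eta=1/(2A)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\E e^{-\eta\ell_1(Q)}\le e^{-\eta L(Q)/2}$. The expression $X(Q)$ under the supremum therefore satisfies $\E e^{\eta X(Q)/2}\le1$. Jensen's inequality gives $\E\max_{\cN}X\le(2/\eta)\log|\cN|$. Passing from $\cN$ to $\cQ$ adds at most $3$.
\end{proof}

\begin{lemma}[cf.~\cite{hak}]\label{lem:ell}
If $z_1,\dots,z_N\in\R^d$ have norm at most $Z$ and $\varepsilon>0$, then
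\[
\sum_{n=1}^N\sup_{w\ne0}\frac{(z_n\cdot w)^2}{\varepsilon|w|^2+\sum_{t\le n}(z_t\cdot w)^2}\le d\log(1+NZ^2/\varepsilon).
\]
\end{lemma}
\begin{proof}
Let $H_n=\varepsilon I+\sum_{t\le n}z_tz_t^{\top}$. The $n$th term equals $z_n^{\top}H_n^{-1}z_n=1-\det H_{n-1}/\det H_n$. This is at most $\log(\det H_n/\det H_{n-1})$, and these terms telescope.
\end{proof}

\section{Adaptive Alternating Minimization with a Growing Sample}\label{sec:general}

\subsection{Problem Statement}

Let $\cQ$ be a compact metric space. Observation $t$ supplies a set $\cP_t$ and a cost $D_t:\cP_t\times\cQ\to\R$. Put
\[
f_t(Q)\defeq\min_{P\in\cP_t}D_t(P,Q),\qquad F_n\defeq\sum_{t=1}^n f_t,\qquad F_0\defeq0 .
\]
We assume that each $f_t$ is continuous and that the minima here and in the algorithm below are attained. Let $\hQ_n$ be a minimizer of $F_n$. The aim is to bound the quantities in \eqref{eq:GR}.

\subsection{Algorithm}

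Fix an integer $k\ge1$ and a point $Q_0\in\cQ$. At time $n$, start from $Q_{n-1}$ and run $k$ iterations \eqref{eq:iter} with
\begin{equation}\label{eq:prod}
\cP=\cP_1\times\dots\times\cP_n,\qquad D(P,Q)=\sum_{t=1}^nD_t(P_t,Q).
\end{equation}
The result is $Q_n$, a function of the first $n$ observations.

\subsection{Sufficient Conditions for Tracking}

We use the following conditions.
\begin{itemize}
\item[(C1)] For every $n$, problem \eqref{eq:prod} has the properties \eqref{eq:three} and \eqref{eq:four}.
\item[(C2)] There is $\Lambda>0$ with the following property. If $P$ minimizes $D_t(\cdot,U)$ for some $U\in\cQ$, then $D_t(P,Q)-D_t(P,Q')\le\Lambda$ for all $Q,Q'\in\cQ$.
\end{itemize}
Taking $U=Q'$ in C2 shows that
\begin{equation}\label{eq:osc}
|f_t(Q)-f_t(Q')|\le\Lambda .
\end{equation}

Suppose first that the observations are i.i.d. Let $Q^*$ minimize $\E[f_1(Q)-f_1(Q_0)]$, and let $L(Q)\defeq\E[f_1(Q)-f_1(Q^*)]\ge0$ be the excess risk. Define
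\[
\cC_n\defeq\max_{n/2\le t\le n}\E\sup_{Q\in\cQ}\Big(tL(Q)-2\big(F_t(Q)-F_t(Q^*)\big)\Big)\ge0 .
\]
This is an offset complexity of the kind used in learning theory (see, e.g., \cite{lrs}). It does not involve the algorithm, and it bounds the risk of the exact solution: $\E L(\hQ_n)\le\cC_n/n$.

\begin{theorem}\label{thm:iid}
Let the observations be i.i.d., and let C1 and C2 hold. Then for all $n$ and $k$,
\[
\E G_n\le\frac{8\Lambda}{k}+6\sqrt{\frac{\Lambda\,\cC_n}{k}},\qquad
\E L(Q_n)\le\frac{\cC_n+2\,\E G_n}{n}.
\]
\end{theorem}

For arbitrary sequences we need curvature, but only in the directions that the observations have probed.
\begin{itemize}
\item[(C3)] There are a constant $K$ and functions $\rho_t\ge0$ on $\cQ\times\cQ$ such that, for all $t,n,Q,Q'$,
\[
|f_t(Q)-f_t(Q')|\le K\rho_t(Q,Q'),\qquad F_n(Q)-F_n(\hQ_n)\ge\sum_{t\le n}\rho_t(Q,\hQ_n)^2 .
\]
\end{itemize}
For a horizon $N$, the sensitivity of observation $n$ is
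\[
s_n\defeq\sup_{Q,Q'}\frac{\rho_n(Q,Q')^2}{1/N+\sum_{t\le n}\rho_t(Q,Q')^2}.
\]
The sum of the $s_n$ plays the role of a dimension, much as in~\cite{rvr}.

\begin{theorem}\label{thm:adv}
Let C1--C3 hold, and let $S\ge\max\{1,\Lambda,K^2\sum_{n\le N}s_n\}$. Then
\[
R_N\le 4S+4\big(S^2N^2\Lambda/k\big)^{1/3}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:iid}}

Both theorems use a version, for a window of times, of the telescoping argument of~\cite{ct,nsw}. It holds for every sequence, so the point $U$ may depend on future observations.

\begin{lemma}\label{lem:window}
Under C1 and C2, for all integers $0\le a<b$ and all $U\in\cQ$,
\[
\sum_{n=a+1}^b\big(F_n(Q_n)-F_n(U)\big)\le b\Lambda/k .
\]
\end{lemma}
\begin{proof}
Let $P_t$ minimize $D_t(\cdot,U)$, and put $V_n(Q)=\sum_{t\le n}\big(D_t(P_t,Q)-\inf_{\cQ}D_t(P_t,\cdot)\big)$. By C2, each summand lies in $[0,\Lambda]$. Apply Theorem~\ref{thm:ct} to the $k$ iterations at time $n$. None of them increases $F_n$, so
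\[
k\big(F_n(Q_n)-F_n(U)\big)\le V_n(Q_{n-1})-V_n(Q_n)\le V_{n-1}(Q_{n-1})-V_n(Q_n)+\Lambda .
\]
Sum over $n$, and use $V_a\le a\Lambda$ and $V_b\ge0$.
\end{proof}

We now prove Theorem~\ref{thm:iid}. The idea is to take $U=\hQ_n$ on a short window ending at $n$. On such a window, both the algorithm and the exact solution accumulate only a small fraction of the statistical error.

Subtracting the constant $f_t(Q^*)$ from $D_t$, we may assume $f_t(Q^*)=0$. Write
\[
\cC=\cC_n,\qquad e_t=\E F_t(Q_t),\qquad \alpha=\E F_n(\hQ_n)\le0,\qquad g=\E G_n=e_n-\alpha .
\]
By the definition of $\cC$,
\begin{equation}\label{eq:risk}
0\le t\,\E L(Q_t)\le2e_t+\cC\qquad(n/2\le t\le n).
\end{equation}
Since $e_n\le g$, the case $t=n$ is the second assertion of the theorem.

Iterations do not increase the cost, and $f_{t+1}$ is independent of $Q_t$. Hence $e_{t+1}\le e_t+\E L(Q_t)$. By \eqref{eq:risk}, the nonnegative numbers $e_t+\cC/2$ grow at step $t$ by a factor of at most $1+2/t\le(1+1/t)^2$. With $\tau=t/n\in[1/2,1]$, it follows that
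\begin{equation}\label{eq:back}
e_t\ge\tau^2(g+\alpha+\cC/2)-\cC/2 .
\end{equation}

Choose $\hQ_n$ symmetrically in the first $n$ observations, for instance by permuting them at random before breaking ties. By exchangeability, $\E F_t(\hQ_n)=\tau\alpha$. (The same symmetry is used in~\cite{mmw} to compare expected sample minima.) Together with \eqref{eq:back} and $\alpha\le0$, this gives
\[
\E\big[F_t(Q_t)-F_t(\hQ_n)\big]\ge\tau^2g+(\tau^2-\tau)\alpha-(1-\tau^2)\frac{\cC}{2}\ge\frac g4-(1-\tau)\cC .
\]

Let $0<\theta\le1/2$ and $m=\lceil\theta n\rceil$. Sum the last inequality over $n-m<t\le n$, and apply Lemma~\ref{lem:window} with $U=\hQ_n$. We obtain
\[
\frac{mg}{4}\le\frac{n\Lambda}{k}+\frac{m(m-1)}{2n}\,\cC,
\qquad\text{and hence}\qquad
g\le\frac{4\Lambda}{k\theta}+2\theta\,\cC .
\]
The choice $\theta=\min\{1/2,\sqrt{2\Lambda/(k\cC)}\}$ completes the proof.\hfill$\square$

\begin{remark}
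On any sequence, $F_t(Q_t)-F_t(\hQ_n)$ increases by at most $\Lambda$ per unit of time, by \eqref{eq:osc}. Lemma~\ref{lem:window} on a window of length $\lceil\sqrt n\rceil$ then gives $G_n\le\frac32\Lambda\sqrt n$. So $G_n/n\to0$ always holds. Theorem~\ref{thm:iid} replaces the sample size under the square root by the complexity.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:adv}}

Condition C3 and the definition of $s_t$ give, for $t\le n\le N$ and all $Q$,
\begin{equation}\label{eq:sens}
f_t(Q)-f_t(\hQ_n)\le K\sqrt{s_t\big(1/N+F_n(Q)-F_n(\hQ_n)\big)} .
\end{equation}

We first bound the sum of the deficits. Put $\theta=(N^2\Lambda/(kS))^{1/3}$ and $m=\lceil\theta\rceil\le N$. Split $\{1,\dots,N\}$ into at most $2N/m$ windows of length at most $m$. Consider a window $(a,b]$, and let $S'=K^2\sum_{a<t\le b}s_t$. For $n$ in this window, put $\Gamma=F_n(\hQ_a)-F_n(\hQ_n)$. Since $\hQ_a$ minimizes $F_a$, \eqref{eq:sens} and the Cauchy--Schwarz inequality yield
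\[
\Gamma\le\sum_{t=a+1}^n\big(f_t(\hQ_a)-f_t(\hQ_n)\big)\le\sqrt{mS'(1/N+\Gamma)} .
\]
Thus $\Gamma\le mS'+1/N$. Apply Lemma~\ref{lem:window} with $U=\hQ_a$, and add over the windows:
\begin{equation}\label{eq:sumG}
\sum_{n\le N}G_n\le\frac{2N^2\Lambda}{km}+m^2S+1\le4(\theta+1)^2S .
\end{equation}

Next let $r_n=f_n(Q_{n-1})-f_n(\hQ_n)$ and $R=\sum_{n\le N}r_n$. Because $f_n(\hQ_n)\le\min F_n-\min F_{n-1}$, we have $R_N\le R$. This is the ``be the leader'' inequality of~\cite{kv}. Moreover, $F_n(Q_{n-1})-F_n(\hQ_n)\le G_{n-1}+r_n$, where $G_0=0$. Using \eqref{eq:sens} with $t=n$, then Cauchy--Schwarz and \eqref{eq:sumG}, we get
\[
R\le\sqrt{S\Big(1+\sum_{n<N}G_n+R\Big)}\le\sqrt{5(\theta+1)^2S^2+SR}.
\]
Therefore $R\le S+\sqrt5(\theta+1)S\le4S+4\theta S$, which is the claim.\hfill$\square$

\section{Divergence Minimization}\label{sec:div}

\subsection{Setting}

Fix $d\ge2$ and a horizon $N\ge2$. Each observation is a nonzero vector $x_t\in[0,\infty)^d$. Let $\cQ$ be the set of probability vectors with all entries at least $c_0\defeq1/(dN)$, and let $Q_0=\one/d$. Let $\cP_t$ consist of the probability vectors that vanish where $x_t$ does, and put
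\[
D_t(P,Q)\defeq\sum_jP(j)\log\frac{P(j)}{x_t(j)Q(j)},\qquad\text{so that}\qquad f_t(Q)=-\log(x_t\cdot Q).
\]
An iteration at time $n$ is
\begin{equation}\label{eq:em}
M(j)=\sum_{t\le n}\frac{x_t(j)Q(j)}{x_t\cdot Q},\qquad Q^+(j)=\max\{c_0,M(j)/\eta\},
\end{equation}
where $\eta$ normalizes $Q^+$. As $\sum_jM(j)=n$ and $dc_0\le1/2$, we have $n\le\eta\le2n$. For $k=1$ this is the algorithm of~\cite[Section IV-B]{nsw}, including its lower bound $c_0$ on the weights.

Since all the sets are convex, C1 holds with $\delta(P,\tP)=\sum_tD(P_t\Vert\tP_t)$, as shown in~\cite{ct}. Condition C2 holds with
\[
\Lambda=\log(1/c_0)=\log(dN).
\]
The restriction to $\cQ$ costs little. For any probability vector $U$, the vector $U'=(1-1/N)U+c_0\one$ lies in $\cQ$, and
\begin{equation}\label{eq:floor}
f_t(U')\le f_t(U)+2/N .
\end{equation}

\subsection{Application: Decomposition of Mixtures}

Given $d$ densities $p_1,\dots,p_d$ and a sample $Y_1,Y_2,\dots$, take $x_t(j)=p_j(Y_t)$. Then $G_n$ is the amount by which the log-likelihood of $Q_n$ falls short of its maximum over $\cQ$. The next theorem does not assume that the densities are bounded below or that the model is correct.

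\begin{theorem}\label{thm:mix}
(a) Let the $x_t$ be i.i.d.\ and lie in a linear subspace of dimension $r\le d$. Then for all $k\ge1$ and $n\le N$,
\[
\E G_n=O\big(\Lambda^{3/2}\sqrt{r/k}\big),\qquad \E L(Q_n)=O(r\Lambda^2/n).
\]
(b) There is $c>0$ with the following property. For every sufficiently large integer $B$, there is a correctly specified mixture model with $r\le3B$, $N=B^2$, and $d=B^3$ in which, for every $k$,
\[
\max_{N/2\le n\le N}\E G_n\ge c\sqrt{B/k}-\Lambda-3 .
\]
\end{theorem}

The minimax risk for mixtures of $d$ densities has order $d/n$ (see~\cite{clm}). By (a) and \eqref{eq:floor}, one iteration per observation attains it up to logarithmic factors. The deficit is much smaller than the dimension. Up to logarithms, it is at most the standard deviation of a $\chi^2$ variable with $r$ degrees of freedom.

\begin{proof}[Proof of (a)]
Let $\ell=f_1(Q)-f_1(Q^*)$, so that $|\ell|\le\Lambda$. First-order optimality of $Q^*$ on the convex set $\cQ$ gives $\E e^{-\ell}=\E[x_1\cdot Q/x_1\cdot Q^*]\le1$. Since $e^{-y}-1+y\ge y^2/(2+|y|)$, it follows that
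\[
\E\ell^2\le(2+\Lambda)\,\E\ell .
\]
Define the seminorm $\Vert w\Vert=\sup_x|x\cdot w|/(x\cdot\one)$, where $x$ ranges over the nonzero nonnegative vectors of the subspace. It has rank at most $r$, and its unit ball contains $\cQ$. So $\cQ$ has a $(c_0/n)$-net with at most $(3n/c_0)^r$ points. Because $x\cdot Q\ge c_0\,x\cdot\one$ on $\cQ$, this net approximates the losses to within $1/n$. Lemma~\ref{lem:net} gives $\cC_n=O(r\Lambda^2)$, and Theorem~\ref{thm:iid} applies.
\end{proof}

\begin{proof}[Proof of (b)]
We construct a model in which a small deficit forces the weights to move slowly, while the optimum diffuses at a fixed speed.

\emph{The model.} Let $v_1,\dots,v_N$ be equally spaced unit vectors in $\R^2$, and put $\sigma=1/(16\sqrt B)$. An observation is a pair $(I_t,\xi_t)$, uniform on $\{1,\dots,B\}\times\{(\pm1,0),(0,\pm1)\}$. The components are indexed by pairs $(i,j)$ with $i\le B$ and $j\le N$, and
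\[
x_t(i,j)=\tfrac14\,1_{\{I_t=i\}}(1+\sigma\,\xi_t\cdot v_j).
\]
The data follow the uniform mixture, and $r\le3B$.

For $Q\in\cQ$, let $\lambda_i$ be the mass of block $i$, let $\nu_i(j)=Q(i,j)/\lambda_i$, and let $\mu_i=\sum_j\nu_i(j)v_j$. Then
\[
F_n(Q)=-\sum_{t\le n}\log\frac{\lambda_{I_t}}4+\sum_i\Phi_{i,n}(\mu_i),\qquad
\Phi_{i,n}(\mu)\defeq-\sum_{t\le n:\,I_t=i}\log(1+\sigma\,\xi_t\cdot\mu).
\]
Let $\gamma_{i,n}(Q)=\Phi_{i,n}(\mu_i)-\min_{|\mu|\le1}\Phi_{i,n}(\mu)$. Every point of the unit disk is within $5/N^2$ of the convex hull of the $v_j$. Restricting the minimizers to this hull thus costs at most $1$ in total. Enforcing the lower bound $c_0$ costs at most $2$ more, by \eqref{eq:floor}. Hence
\[
\sum_i\gamma_{i,n}(Q)\le F_n(Q)-\min_{\cQ}F_n+3 .
\]
Put $\Gamma=3+\Lambda+\max_{N/2\le n\le N}\E G_n$ and $n_1=\lceil N/2\rceil$. By \eqref{eq:osc}, every point $Q$ visited at time $n$, including $Q_{n-1}$, satisfies $F_n(Q)-\min F_n\le G_{n-1}+\Lambda$. By symmetry among the blocks,
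\begin{equation}\label{eq:gam}
\E\gamma_{1,n}(Q)\le\Gamma/B
\end{equation}
for each point visited at a time $n\in(n_1,N]$, and also for $n=n_1$ and $Q=Q_{n_1}$. From now on we consider only block $1$ and drop its index.

\emph{A small deficit forces slow motion.} Let $b_n$ be the number of $t\le n$ with $I_t=1$, and let $W_n$ be the sum of the corresponding $\xi_t$. Let $\cE$ be the event that
\[
B/4\le b_n\le2B\quad\text{and}\quad\sqrt B\le|W_n|\le2\sqrt B\qquad\text{for all }N/2\le n\le N.
\]
As $B\to\infty$, the process $W_{\lfloor sN\rfloor}/\sqrt B$ converges to a planar Brownian motion with covariance $I/2$. With the law of large numbers for $b_n$, this shows that $\Pr(\cE)\ge p$ for large $B$, where $p>0$ is absolute.

On $\cE$, the Hessian of $\Phi_n$ has norm at most $2B\sigma^2/(1-\sigma)^2\le1/32$ on the disk. Also $|\nabla\Phi_n(0)|=\sigma|W_n|\in[1/16,1/8]$. So $a_n\defeq-\nabla\Phi_n$ satisfies $1/32\le|a_n|\le1$ on the disk. For a point visited at time $n$, set $a=a_n(\mu)$, $u=a/|a|$, and
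\[
w\defeq a\cdot(u-\mu)=\frac{|a|}2\sum_j\nu(j)|v_j-u|^2\ge\frac{|u-\mu|^2}{64}.
\]
Moving from $\mu$ to $(\mu+u)/2$ lowers $\Phi_n$ by at least $w/2-|u-\mu|^2/256\ge w/4$. Therefore
\begin{equation}\label{eq:conc}
w\le4\gamma,\qquad |\mu-u|^2\le\sum_j\nu(j)|v_j-u|^2\le256\,\gamma .
\end{equation}

In \eqref{eq:em} we have $M(1,j)=\nu(j)\big(b_n+a\cdot(v_j-\mu)\big)$, and these numbers sum to $b_n$. Since $a\cdot(v_j-\mu)\le w$, the distribution $M(1,\cdot)/b_n$ is within $w/b_n\le16\gamma/B$ of $\nu$ in total variation. Taking the maximum with $c_0$ adds mass at most $Nc_0=1/(BN)$ to a block of mass $b_n/\eta\ge1/(8B)$. So on $\cE$, one iteration moves $\nu$ by at most $16\gamma/B+8/N$. By \eqref{eq:gam}, this bound has expectation at most $24\Gamma/N$.

Let $m=\lfloor pN/(192k\Gamma)\rfloor$ and $n_2=n_1+m\le N$. Write $\nu,\mu,u,\gamma$ for the values at $(n_1,Q_{n_1})$, and use primes for the values at $(n_2,Q_{n_2})$. By Markov's inequality, the following hold together with probability at least $p/2$:
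\begin{itemize}
\item the event $\cE$ occurs;
\item $\nu$ and $\nu'$ are within $1/2$ in total variation;
\item $\gamma$ and $\gamma'$ are at most $8\Gamma/(pB)$.
\end{itemize}
In that case $\nu$ and $\nu'$ have a common part of mass at least $1/2$. By \eqref{eq:conc}, both $|u-u'|$ and $|\mu-\mu'|$ are $O(\sqrt{\Gamma/B})$. Let $u^\perp$ be a unit vector orthogonal to $a_{n_1}(\mu)$, chosen from the first $n_1$ observations, and put $X=a_{n_2}(\mu)\cdot u^\perp$. Then, with probability at least $p/2$,
\begin{equation}\label{eq:small}
|X|\le|a_{n_2}(\mu')|\,|u'-u|+|\mu-\mu'|/32=O\big(\sqrt{\Gamma/B}\big).
\end{equation}

\emph{The optimum diffuses.} By the choice of $u^\perp$,
\[
X=\sum_{t=n_1+1}^{n_2}1_{\{I_t=1\}}\frac{\sigma\,\xi_t\cdot u^\perp}{1+\sigma\,\xi_t\cdot\mu}.
\]
Given the first $n_1$ observations, the summands are i.i.d., bounded by $2\sigma$, and have variance at least $\sigma^2/(4B)$ for large $B$. If $m\ge1$, the Berry--Esseen theorem gives, for every $y>0$,
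\[
\Pr(|X|\le y)=O\Big(\frac{y+\sigma}{\sigma\sqrt{m/B}}\Big)=O\Big(\frac{y+\sigma}{\sqrt{m/N}}\Big).
\]
Since $\sigma\le\sqrt{\Gamma/B}$, comparison with \eqref{eq:small} yields $m/N=O(\Gamma/B)$. This also holds if $m=0$. Hence $p/(192k\Gamma)\le(m+1)/N=O(\Gamma/B)$, that is, $\Gamma\ge c\sqrt{B/k}$.
\end{proof}

\subsection{Application: Log-Optimal Portfolio Selection}

Now let $x_t$ be the vector of price relatives on day $t$, and invest according to $Q_{t-1}$. When the lower bound $c_0$ is inactive, \eqref{eq:em} is Cover's iteration~\cite{cov84} for the empirical distribution of the market. By \eqref{eq:floor}, the logarithmic wealth of the best constant rebalanced portfolio exceeds that of the algorithm by an amount between $R_N$ and $R_N+2$.

In an i.i.d.\ market, summing Theorem~\ref{thm:mix}(a) over $n$ shows that the expected loss against the log-optimal portfolio is $O(d\Lambda^3)$, already for $k=1$. For individual sequences we have the following.

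\begin{theorem}\label{thm:port}
(a) For every sequence of price relatives and every $k\ge1$,
\[
R_N\le N^{2/3}(2+2\Lambda)^{O(d)}.
\]
In particular, for fixed $d$ the regret per day is at most $o(1)$, uniformly over all markets.

(b) If $x_t(i)\le Vx_t(j)$ for all $t,i,j$, then
\[
R_N\le O_V\Big(\big(d+(d^2N^2/k)^{1/3}\big)\log(dN)\Big).
\]

(c) There is $c>0$ with the following property. If $d$ is a power of two and $d^2/(cN)\le k\le N^2/d$, then some sequence in $[1/2,3/2]^d$ has
\[
R_N\ge c\,(d^2N^2/k)^{1/3}.
\]
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Put $\rho_t(Q,Q')=|x_t\cdot(Q-Q')|/\big(x_t\cdot(Q+Q')\big)$. Then
\[
f_t(Q)+f_t(Q')-2f_t\big(\tfrac{Q+Q'}2\big)=-\log(1-\rho_t^2)\ge\rho_t^2 .
\]
Sum this with $Q'=\hQ_n$. Since the midpoint costs at least as much as $\hQ_n$, we get the second part of C3. If $y=|f_t(Q)-f_t(Q')|$, then $\rho_t=\tanh(y/2)\ge y/(2+y)$. So the first part holds with $K=2+\Lambda$ in general, and with $K=2+\log V$ in case (b). It remains to bound $\sum s_n$. Write $w=Q-Q'$, and note that $|w|^2\le2$.

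In case (b), scale each $x_t$ to have largest entry $1$. Then $|x_t\cdot w|/2\le\rho_t\le V|x_t\cdot w|/2$. Lemma~\ref{lem:ell} with $\varepsilon=1/N$ gives $\sum s_n\le V^2d\log(1+dN^2)$. Theorem~\ref{thm:adv} applies with $S=O_V(d\Lambda)$.

In case (a), round each entry of $Q+Q'$ up to a power of two, and call the result $q$. There are at most $(2+2\Lambda)^d$ possible vectors $q$. With $z_t=x_t/(x_t\cdot q)$, we have $|z_t|\le1/c_0$ and $|z_t\cdot w|\le\rho_t\le2|z_t\cdot w|$. Apply Lemma~\ref{lem:ell} with $\varepsilon=1/(2N)$ for each $q$, and add:
\[
\sum_{n\le N}s_n\le4(2+2\Lambda)^d\,d\log(1+2N^2/c_0^2).
\]
Theorem~\ref{thm:adv} applies with $S=(2+2\Lambda)^{O(d)}$.
\end{proof}

\begin{proof}[Proof of (c)]
The regret is at least the total decrease in cost achieved by the iterations, so it suffices to keep the portfolio moving. A new observation changes the velocity of the portfolio, and small price changes can therefore sustain a large oscillation. They also build up curvature, which damps the oscillation. We switch to a new direction before the damping becomes significant.

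\emph{Motion causes regret.} Writing $f_n=F_n-F_{n-1}$ gives
\[
R_N=G_N+\sum_{n\le N}\big(F_n(Q_{n-1})-F_n(Q_n)\big).
\]
If the bound $c_0$ is inactive, an iteration on day $n$ lowers $F_n$ by at least $\sum_jM(j)\log(Q^+(j)/Q(j))=nD(Q^+\Vert Q)$. If it is inactive throughout, the inequalities of Pinsker and Cauchy--Schwarz give
\begin{equation}\label{eq:move}
R_N\ge\sum_{n\le N}\frac n{2k}\Vert Q_n-Q_{n-1}\Vert_1^2 .
\end{equation}

\emph{Parameters.} Put
\[
T=\Big\lceil C_0\Big(\frac{N^2}{kd}\Big)^{1/3}\Big\rceil,\qquad\sigma=\frac{C_1N}{kT^2},\qquad H=\frac{4\sigma^2N}d .
\]
The absolute constant $C_1$ is fixed below. We then take $C_0$ large, and finally $c$ small. The assumptions on $k$ give
\begin{equation}\label{eq:par}
C_0\le T\le\frac N{4d},\qquad\sigma\le\frac{C_1Td}{C_0^3N}\le\frac12,\qquad\frac{kH}N\le\frac{4C_1^2}{C_0^3T}\le\frac1{2T}.
\end{equation}

\emph{Reduction to one dimension.} Let $\one,h_1,\dots,h_{d-1}\in\{\pm1\}^d$ be the rows of a Hadamard matrix. After day $\lceil N/2\rceil$, run $d-1$ consecutive phases, each made of $\lfloor N/(2dT)\rfloor$ periods of $T$ days. The phases end by day $N$, and they contain at least $N/(8T)$ periods in total. Outside the phases, let $x_n=\one$. In phase $i$, let $x_n=\one+z_nh_i$ with $|z_n|\le\sigma$. We will arrange that the $z_n$ of each phase sum to zero, and that each phase ends at $\one/d$.

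Suppose that $Q=(\one+\beta h_i)/d$ in phase $i$. Every day $t$ before this phase has $x_t\cdot Q=1$, and these $x_t$ average to $\one$. Let
\[
g_n(\beta)=\sum_t\frac{z_t}{1+z_t\beta},
\]
where $t$ runs over the days $t\le n$ of the current phase. Substitution in \eqref{eq:em} shows that $Q^+=(\one+\beta^+h_i)/d$ with
\begin{equation}\label{eq:beta}
\beta^+=\beta+(1-\beta^2)\,g_n(\beta)/n,
\end{equation}
provided $|\beta^+|\le1/2$, in which case $c_0$ is inactive. Note that $|g_n'|\le H$ on $[-1,1]$, and that $kH/n\le1/T$ by \eqref{eq:par}. Write $\beta_n$ for the value of $\beta$ at the end of day $n$, and put $v_n=k\,g_n(\beta_{n-1})/n$.

\emph{Steering.} On day $j$ of a period, the target is $\beta_n^*=\frac14\sin^2\frac{\pi j}{T-1}$ for $j<T$, and $\beta_n^*=0$ for $j=T$. Outside the phases, $\beta_n^*=0$. The numbers
\[
v_n^*=\frac{\beta_n^*-\beta_{n-1}^*}{1-(\beta_{n-1}^*)^2}
\]
satisfy $v_n^*=O(1/T)$ and $v_n^*-v_{n-1}^*=O(1/T^2)$. We choose $z_n\in[-\sigma,\sigma]$ inductively so that
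\begin{equation}\label{eq:ind}
\beta_n=\beta_n^*,\qquad|v_n-v_n^*|\le C_2/T^2,
\end{equation}
where the absolute constant $C_2$ is determined next.

Consider any $z_n\in[-\sigma,\sigma]$ for which $|v_n-v_n^*|\le1/T$. By \eqref{eq:beta} and induction, all $k$ iterates of day $n$ stay within $|v_n|(1+2kH/n)\le2|v_n|$ of $\beta_{n-1}$. In particular they stay in $[-1/2,1/2]$. Summing \eqref{eq:beta} over the day gives
\[
\Big|\frac{\beta_n-\beta_{n-1}}{1-\beta_{n-1}^2}-v_n\Big|=O\Big(v_n^2+\frac{kH}n|v_n|\Big)\le\frac{C_2}{T^2}.
\]
This defines $C_2$, and we take $C_0\ge C_2$. The value $\beta_n$ is continuous in $z_n$, and $v_n$ is continuous and increasing in $z_n$. By the intermediate value theorem, \eqref{eq:ind} can be achieved if $v_n$ can take every value within $C_2/T^2$ of $v_n^*$.

As $z_n$ ranges over $[-\sigma,\sigma]$, the term $z_n/(1+z_n\beta_{n-1})$ covers $[-\sigma/2,\sigma/2]$. So $v_n$ covers an interval of radius $k\sigma/(2n)\ge C_1/(2T^2)$. On the first day of a phase, its center is $0=v_n^*+O(1/T^2)$. On later days, by \eqref{eq:ind} for day $n-1$, its center is
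\[
\frac kn\,g_{n-1}(\beta_{n-1})=\frac{n-1}n\,v_{n-1}+O\Big(\frac{kH}{nT}\Big)=v_n^*+O(1/T^2).
\]
The implied constants do not depend on $C_0$ or $C_1$. A sufficiently large $C_1$ therefore completes the induction.

On the last day of each period, $\beta_{n-1}=v_n^*=0$, and we choose $v_n=0$. Then $\beta_n=0$ and $\sum_tz_t=g_n(0)=0$, as required at the end of a phase.

\emph{Conclusion.} In each period, $\beta_n$ rises above $1/8$ and returns to $0$. Its squared increments over the period thus sum to at least $1/(16T)$. Since $\Vert Q_n-Q_{n-1}\Vert_1=|\beta_n-\beta_{n-1}|$, \eqref{eq:move} gives
\[
R_N\ge\frac N{4k}\cdot\frac N{8T}\cdot\frac1{16T}\ge c\Big(\frac{d^2N^2}k\Big)^{1/3}.\qedhere
\]
\end{proof}

\section{Projections in Hilbert Space}\label{sec:hilbert}

\subsection{Setting}

Let $\cQ$ be a compact convex subset of a Hilbert space, with diameter $\Delta$. Let $\psi_t$ be a proper, lower semicontinuous, convex function with domain $\cP_t$, and put
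\[
D_t(P,Q)\defeq\psi_t(P)+\tfrac12|P-Q|^2 .
\]
The minimizing $P$ is $Q-\nabla f_t(Q)$. An iteration at time $n$ therefore projects $Q-\nabla F_n(Q)/n$ onto $\cQ$. If the $\psi_t$ are indicator functions of convex constraint sets, this is the method of averaged projections considered in~\cite[Section V-B]{nsw}, with a growing list of constraints. By a theorem of Moreau~\cite{mor}, every convex function with $1$-Lipschitz gradient is an $f_t$ of this form. The setting thus also includes projected gradient descent on all the data seen so far.

Take $\delta(P,\tP)=\frac12\sum_t|P_t-\tP_t|^2$. Then \eqref{eq:three} follows from strong convexity in $P$, and \eqref{eq:four} is the Hilbert space four point property of~\cite{ct}. If $|\nabla f_t|\le M$ on $\cQ$, then C2 holds with $\Lambda=\Delta^2/2+M\Delta$. So Theorem~\ref{thm:iid} applies to all such losses.

\subsection{Application: Adaptive Filter Design}

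Let $\cQ$ be the unit ball of $\R^d$, and let $f_t(Q)=\frac12(a_t\cdot Q-y_t)^2$, with inputs $|a_t|\le1$ and desired outputs $|y_t|\le1$. Here $\Lambda=6$. Condition C3 holds with $\rho_t=|a_t\cdot(Q-Q')|/\sqrt2$ and $K=2\sqrt2$.

For i.i.d.\ data, the same two inequalities in expectation allow Lemma~\ref{lem:net} to be applied with $A=8$ and $|\cN|\le(6n)^d$. Theorem~\ref{thm:iid} gives
\[
\E G_n=O\big(\sqrt{d\log(2n)/k}\big),\qquad\E L(Q_n)=O\big(d\log(2n)/n\big).
\]
For arbitrary data and $N\ge2$, Lemma~\ref{lem:ell} gives $\sum s_n\le d\log(1+2N^2)$. Theorem~\ref{thm:adv} then gives
\[
R_N\le O\big(d\log N+(dN\log N)^{2/3}k^{-1/3}\big).
\]
None of these bounds depends on the eigenvalue spread of the input.

\section{Conclusions}\label{sec:concl}

For i.i.d.\ data, the saving anticipated in~\cite{nsw} is real. With one iteration per observation, the lag in total cost is about the square root of the statistical error, and no better bound holds in general. For individual sequences, the same algorithm is a universal portfolio, but its worst-case regret grows like $N^{2/3}$ and falls only with the cube root of the number of iterations.

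Logarithmic factors separate our upper and lower bounds. For markets with unbounded price ratios, the factor multiplying $N^{2/3}$ is exponential in $d$, and we do not know whether it can be made polynomial. An exponential dependence on $d$ does occur for exact reoptimization with a logarithmic barrier~\cite{zak}. Finally, the proof of the square-root law uses independence and exchangeability, and its extension to dependent observations is open.

\end{document}
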